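# The Value of an Unlabelled Hint for Identifying a Cograph

Claude

*Autonomous unpublished manuscript*

***Abstract*—A checking test verifies a hint that specifies a hidden cograph completely. We ask how much a hint is worth if it specifies the cograph only up to isomorphism. Let $\sigma(G)$ be the number of edge queries that a randomized algorithm needs to verify such a hint about an $n$-vertex cograph $G$. We give an algorithm that receives no hint and identifies every $G$ with $O(\min\{\sigma(G)^{7/6},\,n\sqrt{\sigma(G)}\})$ expected queries. This bound is optimal within a factor of $O(\log n)$ over the whole range of $\sigma$. Hence the largest saving due to an unlabelled hint is a factor of $n^{1/4+o(1)}$, against $n^{1/2+o(1)}$ for a complete hint. For almost all cographs an unlabelled hint saves at most a constant factor: checking it and identifying the graph without it both take $\Theta(n\log n)$ queries.**

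***Keywords*—cograph, checking test, exact identification, edge query, unlabelled certificate, read-once Boolean function.**

## I. Introduction

Suppose that a hidden object from a known class can be examined only through queries. With a hint about the object, our task is to check the hint. Without one, we must identify the object. The ratio of the two costs measures the value of the hint. For a graph, a complete hint has two parts: the shape of the graph, and the assignment of vertex names to places in that shape. We determine the value of the first part alone.

Our objects are *cographs*, the graphs built from single vertices by disjoint unions and complementation [6]. The vertex set $X$, of size $n\ge2$, is known. A *query* asks whether two given vertices are adjacent. A *checking test* for a cograph $G$ is a set of queries whose answers separate $G$ from all other cographs on $X$, and $\nu(G)$ denotes the least size of such a set. It lies between $2n-3$ and $\binom n2$. Zubkov, Chistikov and Voronenko [17] proved that it is $O(n\log n)$ for almost all cographs.

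A *shape checker* for $G$ is an adaptive randomized algorithm that, for every hidden cograph $H$ on $X$, decides correctly with probability at least $2/3$ whether $H$ is isomorphic to $G$. The *shape checking complexity* $\sigma(G)$ is the least worst-case number of queries made by such a checker.

A checker may be designed for one particular $G$. Nevertheless, a single algorithm comes close to all checkers at once.

*Theorem 1:* There is a randomized polynomial-time algorithm that receives no hint, always identifies the hidden cograph $G$, and makes

$$O\left(\min\left\{\sigma(G)^{7/6},\ n\sqrt{\sigma(G)}\right\}\right)$$

queries in expectation. In particular, it makes $O(n^{1/4}\sigma(G))$ expected queries.

None of these exponents can be lowered, even if errors are allowed.

*Theorem 2:* Let $n$ be sufficiently large and $n\log n\le q\le n^2$. There is a family of cographs on $X$, each with $\sigma(G)=O(q)$, such that any algorithm identifying every member with probability at least $2/3$ makes

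$$\Omega\left(\min\{q^{7/6},\ n\sqrt q\}\,/\log n\right)$$

expected queries on some member.

For $q=n^{3/2}$, the unlabelled hint thus saves a factor of $\Omega(n^{1/4}/\log n)$. Such cographs are exceptional.

*Theorem 3:* Every cograph has $\sigma(G)=\Omega(n\log n)$. The algorithm of Theorem 1 makes $O(n\log n)$ expected queries on almost all cographs. It makes $O(nd\log n)$ expected queries whenever each node of the cotree of $G$ has at most $d$ children.

Here "almost all" refers to the uniform distribution on cographs with vertex set $X$, as $n\to\infty$. Logarithms are binary, and all implied constants are absolute. We also derive consequences for complete hints and for read-once Boolean functions.

## II. Preliminaries and related results

Each cograph $G$ has a unique *cotree* $T$ [6]. This is a rooted tree with leaf set $X$, in which every internal node $v$ has $\deg v\ge2$ children and a colour, 0 or 1. Adjacent internal nodes have different colours. The answer $G(y,z)$ to a query is the colour of the lowest common ancestor $\operatorname{lca}(y,z)$. The cotree of a known cograph can be computed in linear time [7].

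Put $b(v)=\deg v-1$. Voronenko and Chistikov [16] (see also [17]) showed that

$$\nu(G)=\sum_{\{u,w\}}b(u)b(w)+\frac12\sum_v b(v)^2+\frac{n-1}2,\tag{1}$$

where $v$ runs over internal nodes and $\{u,w\}$ over edges between internal nodes.

We need two more characteristics of $T$. A node counts as lying below itself, and $n_v$ is the number of leaves below $v$. For each internal $v$, call one child with the most leaves *heavy* and the others *light*. Define

$$m(v)=\sum_{c\text{ light child of }v}n_c,\qquad \mu(v)=\sum_{\{c,c'\}}\min\{n_c,n_{c'}\},\qquad \mu=\sum_v\mu(v),$$

where $\{c,c'\}$ runs over pairs of distinct children of $v$. Then $m(v)\le\mu(v)$ and $1\le\mu\le\binom n2$. A leaf has at most $\log n$ light ancestors, so

$$\sum_v m(v)\le n\log n.\tag{2}$$

Also, for every integer $r\ge1$,

$$\#\{c\text{ light}: n_c>r\}\le n/(r+1).\tag{3}$$

To see this, descend from each such $c$ through heavy children to the last node with more than $r$ leaves. The nodes reached are distinct, and their subtrees are disjoint.

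Untrusted hints given up to isomorphism were introduced, as *unlabeled certificates*, by Grossman, Komargodski and Naor [10]. Ben-Eliezer, Grossman and Naor [3] studied when they help to detect small substructures. To our knowledge, the question has not been considered for cographs, and no algorithm was known to identify almost all cographs with $O(n\log n)$ edge queries. General relations between teaching and query learning [12] concern the hardest case, which for cographs requires all $\binom n2$ queries.

Stronger queries are well understood. A tree of degree $d$ can be recovered with $O(nd\log_d n)$ distance queries between leaves [13], [8], and this is optimal even with randomization [2]. An edge query reveals only the colour of an ancestor. Moreover, deleting leaves can merge nodes of a cotree: a cograph with a binary cotree may contain an independent set of $n/2$ vertices. An algorithm that inserts leaves one at a time must therefore control the subgraphs it passes through.

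The closest algorithmic work concerns sorting nuts and bolts [1] and its extension to bipartite sorting by Goswami and Jacob [9], where the hidden structure is a path. Our crossing pairs are a tree analogue of their inversions, and Section VI hides links as their one-inversion instance does. We also use randomized incremental construction [5]. Lemma 6 is related to the $\Omega(nk)$ lower bounds for recovering a partition into $k$ classes [15], [14].

## III. A pivoting argument on cotrees

The proof has three stages. In this section we describe the algorithm and bound its cost by a sum over pairs of leaves. Section IV estimates this sum in terms of $\mu$. Section V shows that $\mu=O(\sigma(G))$.

For $S\subseteq X$, call a node *$S$-branching* if at least two of its children have a leaf of $S$ below them. Add a new node $\rho$ above the root of $T$, and let $|S|\ge2$. The *hull* of $S$ is the union of the paths from $S$ to $\rho$. The *skeleton* $T_S$ is the tree whose nodes are $\rho$, the leaves in $S$ and the $S$-branching nodes. Its edges are the paths into which these nodes cut the hull.

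Call $S$ *faithful* if branching nodes that are adjacent in $T_S$ have different colours. In that case $T_S-\rho$ is the cotree of $G[S]$. We then colour $\rho$ and the leaves in $S$ so that all of $T_S$ is properly coloured. For nodes $p,p'$ of the hull, let $\chi(p,p')$ be the colour of $\operatorname{lca}(p,p')$.

For $y\notin S$, let $\pi(y)$ be the lowest ancestor of $y$ in the hull. If $\pi(y)$ is a node of $T_S$, put $\operatorname{home}(y)=\pi(y)$. Otherwise $\pi(y)$ is interior to an edge of $T_S$, and $\operatorname{home}(y)$ is the end of that edge having the colour of $\pi(y)$.

Two vertices $y,z\notin S$ *cross* if $\pi(y)$ and $\pi(z)$ are interior to the same edge of $T_S$, the homes of $y$ and $z$ are its two ends, and the order along the edge is

$$\operatorname{home}(y),\ \pi(z),\ \pi(y),\ \operatorname{home}(z).$$

*Lemma 1:* Let $S$ be faithful, and let $y,z\notin S$ be distinct vertices with homes $v,w$.

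- (a) $G(y,s)=\chi(v,s)$ for all $s\in S$, and these values determine $v$.
- (b) If $v\ne w$, then $G(y,z)\ne\chi(v,w)$ iff $y$ and $z$ cross.
- (c) If $y$ crosses $z$, then $S\cup\{y,z\}$ is faithful. If $y$ crosses no vertex, then $S\cup\{y\}$ is faithful.
- (d) If $v$ and $w$ are equal or adjacent in $T_S$, the path from $y$ to $z$ in $T$ contains at most two $S$-branching nodes.

*Proof:* We first claim that, for a hull node $p$,

$$\chi(\pi(y),p)=\chi(v,p)\tag{4}$$

unless $p$ and $\pi(y)$ are interior to the same edge. This is trivial if $\pi(y)=v$. Otherwise consider the edge containing $\pi(y)$. If $p$ is below its lower end, the two lowest common ancestors are $\pi(y)$ and $v$, which have the same colour. If it is not, the two ancestors coincide.

(a) The formula is (4) with $p=s$. Let $v_1\ne v_2$ be nodes of $T_S$, named so that $a=\operatorname{lca}(v_1,v_2)\ne v_2$. Let $u$ be the child of $a$ in $T_S$ towards $v_2$. Since $u$ is either $v_2$ or a branching node, some $s\in S$ has $\operatorname{lca}(v_2,s)=u$. Then $\operatorname{lca}(v_1,s)=a$, so $\chi(v_1,s)\ne\chi(v_2,s)$.

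(b) Since $\pi(y)\ne\pi(z)$, we have $G(y,z)=\chi(\pi(y),\pi(z))$. If these two nodes are not interior to the same edge, two applications of (4) give $G(y,z)=\chi(v,w)$. Otherwise $G(y,z)$ is the colour of the higher of them, while $\chi(v,w)$ is the colour of the upper end of the edge. These colours differ exactly in the crossing order.

(c) Adding $y$ can create only the branching node $\pi(y)$. Adding a crossing pair creates only $\pi(y)$ and $\pi(z)$, and the colours then alternate along the subdivided edge.

Suppose $S\cup\{y\}$ is not faithful. Then $v$ is a branching node and $\pi(y)$ is interior to an edge at $v$. As $T$ is properly coloured, a node of the opposite colour lies strictly between $v$ and $\pi(y)$. This node has a child outside the hull, and every leaf below that child crosses $y$.

(d) The path meets the hull only in $v$, $w$ and the interiors of skeleton edges incident to them. ∎

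The algorithm maintains a faithful set $S$ and knows the answers to all queries with an end in $S$.

1) Order $X$ uniformly at random. Let $S$ consist of the first two vertices, and ask all queries with an end in $S$.
2) Let $y$ be the first vertex outside $S$. Compute $T_S$ and all homes. Let $L$ be the set of vertices outside $S\cup\{y\}$ whose home is equal or adjacent to $\operatorname{home}(y)$. Query $y$ against all of $L$.
3) If some $z\in L$ crosses $y$, choose one, query it against the rest of $L$, and add $y$ and $z$ to $S$. Otherwise add only $y$.
4) If $S\ne X$, return to step 2.

By Lemma 1(a), the homes can be computed without new queries. By (b), step 2 determines all answers involving $y$ and reveals which vertices cross $y$. In step 3, a vertex that crosses $z$ or shares its home must have home $\operatorname{home}(y)$ or $\operatorname{home}(z)$. It therefore lies in $L\cup\{y\}$, and (b) determines all remaining answers involving $z$. By (c), $S$ stays faithful. Thus the algorithm always identifies $G$, and it clearly runs in polynomial time.

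For distinct leaves $y,z$, list the values $m(u)$ for the internal nodes $u$ on the path from $y$ to $z$. Delete the two largest values (or the only one), and let $R(y,z)$ be the sum of the rest.

*Lemma 2:* We have $R(y,z)\le2n$, and the expected number of queries is

$$O\Big(n+\sum_{\{y,z\}}\frac1{1+R(y,z)}\Big).$$

*Proof:* For an internal ancestor $u$ of $y$, let $Y_u$ be the set of leaves $x$ with $\operatorname{lca}(x,y)=u$. These sets are disjoint and $|Y_u|\ge m(u)$. The same holds for $z$, so $R(y,z)\le2n$.

The algorithm makes at most $2n+2\sum|L|$ queries, and each pair $\{y,z\}$ contributes at most once to $\sum|L|$. Let $P$ be the set of vertices preceding both $y$ and $z$. If the pair contributes, then $P\subseteq S$ at that moment. By Lemma 1(d), its path then has at most two $P$-branching nodes. We show that this event has probability $O(1/R)$ when $R=R(y,z)>0$.

For any nonempty $Y\subseteq X$,

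$$\Pr[P\cap Y=\varnothing]=2/|Y\cup\{y,z\}|\le2/|Y|.\tag{5}$$

Sort the internal nodes of the path by decreasing $m$ and deal them cyclically into three groups. Each group has total weight at least $R/3$, where the weight of $u$ is $m(u)$. Fix a group. It contains a set $W$ of weight $M\ge R/6$ consisting of ancestors of one end of the path, say $y$. We construct two sets of at least $M/6$ leaves each, such that $W$ contains a $P$-branching node whenever $P$ meets both.

Suppose some $u\in W$ has $m(u)\ge M/3$. Deal its children, in order of decreasing size, alternately into two classes. Each class has at least $m(u)/2$ leaves below it. If $P$ meets both leaf sets, then $u$ is $P$-branching.

Otherwise, split the chain $W$ into a lower and an upper part, each of weight at least $M/3$. Take the union of the sets $Y_u$ over each part. If $P$ meets both unions, some node of the upper part is $P$-branching.

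By (5), a given group has no $P$-branching node with probability at most $24/M\le144/R$. A union bound over the three groups finishes the proof. ∎

## IV. Upper bounds on identification complexity

We estimate the sum in Lemma 2 one scale at a time. For an integer $r\ge1$, call $v$ *big* if $m(v)>r$, and let $V_r$ be the set of big nodes. For $v\in V_r$, let $W_r(v)$ be the set of big nodes whose lowest big proper ancestor is $v$. Put

$$g_r(v)=\sum_{c\text{ light child of }v}\min\{n_c,r\},\qquad h_r(v)=\sum_{w\in W_r(v)}g_r(w).$$

A big node satisfies $r\le g_r(v)\le n_v$.

*Lemma 3:* For every integer $r\ge1$, the following statements hold.

- (a) The members of $W_r(v)$ lie below distinct children of $v$.
- (b) $\sum_{v\in V_r}h_r(v)\le\sum_{v\in V_r}g_r(v)\le2n$.
- (c) The number of pairs with $R(y,z)\le r$ is
$$O\Big(nr+\sum_{v\in V_r}g_r(v)\big(g_r(v)+h_r(v)\big)\Big).$$

*Proof:* (a) The lowest common ancestor of two incomparable big nodes has two children with more than $r$ leaves each, so it is big. Two members of $W_r(v)$ are incomparable, and their lowest common ancestor must therefore be $v$.

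(b) The first inequality holds because the sets $W_r(v)$ are disjoint. The children $c$ of big nodes with $n_c\le r$ have disjoint subtrees, so they contribute at most $n$ to $\sum g_r(v)$. The other light children contribute at most $n$, by (3).

(c) Say that a leaf $x\neq v$ is *$a$-close* to a node $v$ if the nodes strictly between them have total weight at most $a$.

At most $a+1$ such leaves lie below any one child $c$ of $v$. Indeed, follow the path of heavy children from $c$. Every $a$-close leaf, except the end of this path, lies below a light child of a node in its longest initial segment of weight at most $a$.

At most $2a+1$ such leaves are not below $v$. To see this, take the longest path $u_1,\ldots,u_j$ of weight at most $a$ going upwards from the parent of $v$. If it is empty, there are no such leaves. Otherwise all of them lie below $u_j$. Descend from $u_j$ through heavy children until first leaving this path, at a node $c$. At most $a$ leaves are lost on the way. Either $c=v$, or the previous paragraph leaves at most $a+1$ candidates below $c$.

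Consequently, the number of leaves that are $2r$-close to a big node $v$ is at most

$$(4r+1)+(2r+1)+3g_r(v)\le11g_r(v).$$

If $R(y,z)\le r$, the path from $y$ to $z$ contains at most two big nodes. There are three cases.

- It contains none. Then $z$ is $3r$-close to $y$, which gives $O(nr)$ pairs.
- It contains one, $v$. Then both leaves are $2r$-close to $v$, which gives $O(g_r(v)^2)$ pairs.
- It contains two, $v$ and $w$. They are comparable, since otherwise their lowest common ancestor would be a third big node on the path. So we may assume $w\in W_r(v)$. One leaf is $r$-close to $v$ and the other to $w$, which gives $O(g_r(v)g_r(w))$ pairs. ∎

*Lemma 4:* The algorithm makes $O(n\log n+F)$ expected queries, where $F$ satisfies each of the bounds

$$F=O\big(\min\{\mu^{7/6},n\sqrt\mu\}\big),\qquad F=O\big(n\log n\cdot\max_v\deg v\big),\qquad F=O\Big(\sum_vm(v)\deg^3v\Big).$$

*Proof:* Let $r$ run over the powers of two from 1 to $4n$. Charge each pair in Lemma 2 to the least such $r\ge R(y,z)$. Its term is at most $2/r$. By Lemma 3(c), the cost is $O(n\log n+F)$ with

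$$F=\sum_r\frac1r\sum_{v\in V_r}g_r(v)\big(g_r(v)+h_r(v)\big).$$

Since $g_r(v)\le r\deg v$, the second bound follows from Lemma 3(b). For the third, use $\deg v\deg w\le\deg^2v+\deg^2w$ and $|W_r(v)|\le\deg v$. The inner sum is then at most $3r^2\sum_{v\in V_r}\deg^3v$, and $\sum_{r<m(v)}r\le2m(v)$.

For the first bound, the Cauchy–Schwarz inequality gives $F\le A+\sqrt{AB}$, where

$$A=\sum_r\sum_{v\in V_r}\frac{g_r(v)^2}r,\qquad B=\sum_r\sum_{v\in V_r}\frac{h_r(v)^2}r.$$

Fix $v$, and let $D(x)$ be the number of its light children with $n_c>x$. Extend $g$ to real arguments by $g_x(v)=\int_0^xD$. Monotonicity of $g_x$ and Hardy's inequality $\int_0^\infty(x^{-1}\int_0^xD)^2dx\le4\int_0^\infty D^2$ (see [11]) give

$$\sum_r\frac{g_r(v)^2}r\le2\int_0^\infty\frac{g_x(v)^2}{x^2}\,dx\le8\sum_{c,c'\text{ light}}\min\{n_c,n_{c'}\}\le16\mu(v).\tag{6}$$

The last sum is over ordered pairs of light children. Its diagonal terms are matched in $\mu(v)$ by the pairs containing the heavy child. Hence $A\le16\mu$.

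Lemma 3(b) gives $B\le\sum_r4n^2/r\le8n^2$. It remains to prove $B=O(\mu^{4/3})$.

Fix $r$ and $v\in V_r$, and put

$$M=M_v=\mu(v)+\sum_{w\in W_r(v)}\mu(w).$$

Then $M>r$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the numbers $g_r(w)$ for $w\in W_r(v)$. By (6), $\sum\gamma_i^2\le16rM$. By Lemma 3(a) and $g_r(w)\le n_w$, we also have $\sum(i-1)\gamma_i\le\mu(v)\le M$. Split the sum of the $\gamma_i$ after the index $j=\lceil(M/r)^{1/3}\rceil$:

$$h_r(v)=\sum_{i\le j}\gamma_i+\sum_{i>j}\gamma_i\le\sqrt{16jrM}+\frac Mj\le7r^{1/3}M^{2/3}.$$

For each $r$ we have $\sum_{v\in V_r}M_v\le2\mu$. Therefore

$$B\le49\sum_rr^{-1/3}(2\mu)^{4/3}=O(\mu^{4/3}).$$

Thus $F=O(\mu+\min\{\mu^{7/6},n\sqrt\mu\})$. The term $\mu$ can be dropped because $1\le\mu\le n^2$. ∎

*Proof of the upper bounds in Theorem 3:* The bound $O(nd\log n)$ is contained in Lemma 4. For almost all cographs we use the encoding of [17, Section III]. Take a binary tree $T_0$ with leaf set $X$, ordered so that the smallest leaf below each internal node lies on its left. Colour the internal nodes so that every internal left child differs from its parent, and contract the monochromatic edges. Each cotree arises exactly once in this way. Thus, for a uniformly random cograph and conditionally on $T_0$, the edges to internal right children are contracted independently with probability $1/2$.

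Fix $T_0$, and let $m_0$ be the weight $m$ computed in it. Let $\ell(u)$ be the number of nodes merged with $u$, including $u$. A node $v$ formed from $\ell$ nodes has $\deg v=\ell+1\le2\ell$. Descending through heavy children of $T_0$ shows that $m(v)$ is at most the sum of $m_0(u)$ over these nodes. Hence

$$\sum_vm(v)\deg^3v\le8Z,\qquad Z=\sum_{j\ge1}j^3Z_j,\qquad Z_j=\sum_{u:\,\ell(u)=j}m_0(u).$$

Merged nodes form a path of right children, so $\Pr[\ell(u)=j]\le j2^{1-j}$. By (2) for $T_0$, we get $\mathbb EZ=O(n\log n)$.

The events $\ell(u)=j$ and $\ell(u')=j$ are independent unless $u$ and $u'$ lie at distance less than $2j$ on a common path of right children. Also $\sum m_0(u)^2\le\binom n2$, since $m_0(u)^2$ is at most the number of pairs with lowest common ancestor $u$. Therefore

$$\operatorname{Var}Z_j\le4j\cdot j2^{1-j}n^2.$$

By the triangle inequality, $Z$ has standard deviation $O(n)$. Chebyshev's inequality gives $Z=O(n\log n)$ with probability $1-O(\log^{-2}n)$, uniformly in $T_0$. Now apply the third bound of Lemma 4. ∎

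## V. Lower bounds on shape checking complexity

Fix a shape checker for $G$ making at most $q$ queries. Choose a uniformly random permutation $\varphi$ of $X$, and run the checker on the graph $H(a,b)=G(\varphi(a),\varphi(b))$. We call the leaf $\varphi(a)$ of $T$ the *position* of $a$.

A nonempty set of pairs of positions is *sensitive* if all its pairs have the same value in $G$ and changing all these values yields a cograph. The new cograph has a different number of edges, so it is accepted with probability at most $1/3$. Hence, on $H$, the checker queries a pair from any given sensitive set with probability at least $1/3$.

Both lemmas below use the following setting. Let $\Gamma$ be a graph of maximum degree at most $\Delta$ on a set $Y$ of $N\ge2$ positions. Suppose that, for at least $N/2$ positions $x$, some set of edges of $\Gamma$ incident to $x$ is sensitive. Call a query a *discovery* if its positions form an edge of $\Gamma$ and at least one of its vertices occurs in no earlier discovery.

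The number of vertices occurring in discoveries is at most $N$ and has expectation at least $N/6$. So it is at least $N/12$ with probability at least $1/12$. With $j=\lceil N/24\rceil$, we obtain

$$\Pr[\text{at least }j\text{ discoveries}]\ge1/12.\tag{7}$$

On the other hand, $2j-1\le N/2$. So while at most $2j-1$ positions in $Y$ have been exposed, the position of a new vertex is a $\Gamma$-neighbour of a given exposed position with conditional probability at most

$$2\Delta/N.\tag{8}$$

*Lemma 5:* $\sigma(G)=\Omega(n\log n)$.

*Proof:* For each leaf $x$, with parent $v$, we choose a set $K(x)$ such that the pairs between $x$ and $K(x)$ form a sensitive set.

If $v$ has several leaf children, arrange them cyclically and let $K(x)$ consist of the successor of $x$. Changing this pair preserves the property of being a cograph, since its two vertices are twins.

Otherwise choose an internal child $u$ of $v$ and a light child $c$ of $u$. Let $K(x)$ be the set of leaves below $c$. By symmetry, assume that $v$ has colour 0. Joining $x$ to $K(x)$ replaces the subgraph on $x$ and the leaves of $u$ by the join of two graphs: $G[K(x)]$, and the disjoint union of $x$ with the graph on the remaining leaves of $u$. The result is a cograph.

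In the second case $c$ determines $x$. By (3), at least $2n/3$ leaves have $|K(x)|\le2$. Let $\Gamma$ join each of these leaves to $K(x)$, and take $Y=X$. A leaf is the successor of at most one leaf, and it lies below at most two nodes with $n_c\le2$. Thus we may take $\Delta=5$.

Fix the random bits of the checker. There are at most $2^q$ sequences of answers, and for each there are at most $2^q$ ways to mark the first $j$ discoveries. Each valid choice names $j$ pairs of vertices, every one containing a vertex absent from the earlier pairs. By (8), $\varphi$ maps all of them to edges of $\Gamma$ with probability at most $(10/n)^j$. Averaging over the random bits and using (7), we get

$$1/12\le4^q(10/n)^{\lceil n/24\rceil}.$$

This proves the lemma for large $n$. For bounded $n$ it suffices that $q\ge1$. ∎

The proof of Theorem 3 is now complete.

*Lemma 6:* $\sigma(G)=\Omega(\mu)$.

*Proof:* Fix an internal node $v$ and a power of two $s$. Consider the children of $v$ with $s\le n_c<2s$, and let $D=D_{v,s}$ be their number. Let $Q_{v,s}$ be the expected number of queries whose positions lie below two different such children. No query is counted for two choices of $(v,s)$, so $\sum Q_{v,s}\le q$. We claim that

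$$Q_{v,s}=\Omega(sD^2)\qquad\text{if }D\ge600.\tag{9}$$

If $s=1$, each of the $\binom D2$ pairs is sensitive on its own, and (9) follows.

Let $s\ge2$. Let $Y$ consist of the leaves below these $D$ children, and let $\Gamma$ join leaves below the same child. Then $N\ge sD$ and $2\Delta/N\le4/D$. For $x\in Y$, the edges of $\Gamma$ at $x$ whose value differs from the colour of $v$ form a sensitive set: changing them makes $x$ a child of $v$. Thus (7) applies.

Condition on the random bits and on which vertex occupies each position outside $Y$. Call a query *live* if both its positions are in $Y$ and one of its vertices occurs in no earlier discovery. A leaf outside $Y$ is adjacent to all of $Y$ or to none of it. So the answer to a non-live query is determined by the conditioning and the positions of the vertices in earlier discoveries. A live query that is not a discovery is counted in $Q_{v,s}$, and its answer is the colour of $v$.

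Put $\ell=\lfloor jD/300\rfloor$. For a $j$-element set $J\subseteq\{1,\ldots,\ell\}$, simulate the checker as follows.

- Answer each live query whose number is outside $J$ by the colour of $v$, without inspecting $\varphi$.
- At a live query whose number is in $J$, expose both positions. Abort unless it is a discovery, and otherwise answer truthfully.
- Answer non-live queries from the information already exposed.

By (8), the simulation passes all $j$ exposures with probability at most $(4/D)^j$. If the first $j$ discoveries of the true run are the live queries numbered by $J$, the simulation follows that run and passes. Hence the probability of $j$ discoveries among the first $\ell$ live queries is at most

$$\binom\ell j(4/D)^j\le(4e/300)^j<1/24.$$

Remove the conditioning and compare with (7). With probability at least $1/24$, there are at least $\ell-j+1\ge jD/600$ live queries that are not discoveries. Since $j\ge sD/24$, this proves (9).

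Let $d_s\le D_{v,s}$ count only the light children of $v$ with $s\le n_c<2s$. Then

$$\mu(v)\le2\sum_{s,s'}\min\{s,s'\}\,d_sd_{s'}\le12\sum_ssd_s^2.$$

For the second inequality, write $\min\{s,s'\}=\sqrt{ss'}\,2^{-|\log s-\log s'|/2}$, and use $2\sqrt{ss'}d_sd_{s'}\le sd_s^2+s'd_{s'}^2$ together with $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$.

The terms $sd_s^2$ with $d_s<600$ sum to at most $600m(v)$. Each of the others is $O(Q_{v,s})$. Summing over $v$ and using (2), we obtain $\mu=O(n\log n+q)$, which is $O(q)$ by Lemma 5. ∎

*Proof of Theorem 1:* Write $\sigma=\sigma(G)$. By Lemmas 4–6, the expected cost is $O(\sigma+\min\{\sigma^{7/6},n\sqrt\sigma\})$. The first term can be dropped because $1\le\sigma\le n^2$. Finally, $\min\{\sigma^{1/6},n/\sqrt\sigma\}\le n^{1/4}$. ∎

*Remark 1:* Suppose an error-free identification algorithm makes at most $Q$ expected queries on every isomorphic copy of $G$. Stopping it after $3Q$ queries yields a shape checker, so $Q\ge\sigma(G)/3$. In this sense our algorithm is optimal, up to a constant factor, for almost all cographs and for all cographs with cotrees of bounded degree.

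The same estimates determine the value of a complete hint.

*Corollary 1:* Every cograph is identified with $O(n\sqrt{\nu(G)}\log n)$ expected queries. For every $n\le q\le n^2$, some cograph has $\nu(G)=O(q)$ and $\sigma(G)=\Omega(n\sqrt q)$.

*Proof:* By (1), every degree in the cotree is at most $1+\sqrt{2\nu(G)}$, so Theorem 3 gives the first claim. For the second, take $k=\lceil\sqrt q\rceil$ connected components of nearly equal sizes, each a single vertex or a cograph with a binary cotree. Then $\nu(G)=O(k^2+n)$ by (1), while $\mu\ge\binom k2\lfloor n/k\rfloor$. Apply Lemma 6. ∎

Since $\nu(G)\ge2n-3$, the largest saving due to a complete hint is a factor of $n^{1/2+o(1)}$.

Next, consider read-once functions over $\{\vee,\oplus\}$ that depend on all of their $n$ variables. They correspond bijectively to cotrees, with colour 1 for $\vee$ and colour 0 for $\oplus$ [16], [17]. The value of such a function on the vector with ones exactly at $y$ and $z$ is $G(y,z)$. Theorem 3 therefore has the following consequence.

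*Corollary 2:* One error-free randomized algorithm identifies all such functions, and it makes $O(n\log n)$ expected membership queries on almost all of them.

This order is optimal, since there are $2^{\Omega(n\log n)}$ such functions. Polynomial-time learning of read-once formulas over general bases goes back to [4].

## VI. Cographs that are easier to check than to identify

We hide a few links among many small components of different shapes. The hint tells the checker which shapes carry a link, whereas an algorithm without the hint must search through the components. Using the shape of an instance to mark where to search is in the spirit of [3].

*Proof of Theorem 2:* Put

$$s=\lceil\log n\rceil+2,\qquad k=\left\lfloor\frac{\sqrt q}{8s}\right\rfloor,\qquad t=\left\lfloor\tfrac13\min\{q^{1/3},\sqrt n\}\right\rfloor.$$

For large $n$ we have $s+1<t\le k/2$ and $ks+t^2\le n/4$. Fix a disjoint union, on the vertex set $X$, of the following graphs:

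- pairwise non-isomorphic connected cographs $A_1,\ldots,A_k$, called *blocks*, with $s$ vertices each;
- cliques $C_1,\ldots,C_t$ with $t$ vertices each;
- a cograph $U$ on the remaining vertices, whose cotree is binary and has a root of colour 1 that divides the leaves as evenly as possible.

Enough blocks exist. Start with one vertex and add $s-1$ further vertices, each isolated or dominating at the time it is added, the last one dominating. This gives $2^{s-2}\ge k$ non-isomorphic connected cographs.

A member $G$ of the family is specified by distinct indices $a_1,\ldots,a_t$ and vertices $x_i\in C_i$. It is obtained by joining each $x_i$ to all of $A_{a_i}$. The resulting component is the join of $x_i$ with the disjoint union of $A_{a_i}$ and $C_i-x_i$, so $G$ is a cograph.

In (1), the terms involving the root contribute $O(k^2s)$. The terms inside components contribute $O(ks^2+t^3+n)$. Thus $\nu(G)=O(q)$.

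*Checking.* We describe the checker and bound its expected cost when the hidden graph is isomorphic to $G$.

1) Sample two vertices and ask all queries involving them. Repeat until they are adjacent and the union of their neighbourhoods has exactly $|U|$ vertices. This union is the copy of $U$. A pair from its two different halves succeeds, so the expected cost is $O(n)$. Identify this subgraph with $O(n\log n)$ expected queries, by Theorem 3 with $d=2$.

2) While $i\ge1$ cliques remain to be found, sample one of the $ks+it$ remaining vertices and query it against all the others that remain. It belongs to one of the cliques iff it has at least $t-1$ neighbours, since vertices of blocks have degree at most $s$. In that case, query all pairs in its closed neighbourhood, which has at most $2t$ vertices. Remove the unique $t$-clique contained there. The expected cost per clique is
$$\frac{(ks+it)^2}{it}+O(t^2)=O(k^2s^2/t+t^2).$$

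3) Query all pairs among the last $ks$ vertices, and recognize each block by its isomorphism type. For each of the $t$ types $A_{a_i}$, query one vertex of that block against all $t^2$ clique vertices. This finds every link.

4) The checker now has a candidate for the whole hidden graph. If the candidate is isomorphic to $G$, run a shortest checking test for it, and accept if all answers agree.

The expected total is $O(n\log n+k^2s^2+t^3+\nu(G))=O(q)$. The checker rejects if any step fails, or if it is about to exceed three times this bound. By Markov's inequality, it accepts a copy of $G$ with probability at least $2/3$. Because of step 4, it accepts no other cograph. Hence $\sigma(G)=O(q)$.

*Identification.* Choose a member of the family uniformly at random. Fix $i$ and condition on all links except the $i$th. There remain $K=(k-t+1)t\ge kt/2$ equally likely choices of $(a_i,x_i)$. Call a query *relevant* if it joins $C_i$ to a block not used by the other links. Only relevant queries have answers that depend on the choice, and each is answered positively for exactly one choice.

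Fix the random bits of an identification algorithm, and follow the run in which all relevant answers are negative. Its first $\lfloor K/6\rfloor$ relevant queries test at most $K/6$ choices, and its output is correct for at most one further choice. So the probability of succeeding with at most $K/6$ relevant queries is at most $1/6+1/K\le1/3$.

The algorithm succeeds with probability at least $2/3$. It therefore makes at least $K/18$ expected queries between $C_i$ and the blocks. These sets of queries are disjoint for different $i$, so the expected total is at least

$$\frac{kt^2}{36}=\Omega\left(\frac{\sqrt q\,\min\{q^{2/3},n\}}{\log n}\right).$$

Some member of the family has at least this expected cost. ∎

## VII. Discussion

Knowing the shape of a cograph can reduce the number of queries by a factor of $n^{1/4+o(1)}$, and by no more. Knowing the vertex names as well raises this limit to $n^{1/2+o(1)}$. For a typical cograph, the shape alone saves at most a constant factor.

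These conclusions do not depend on how errors are treated. Our identification algorithm never errs, and the checker of Section VI never accepts a false hint. The lower bounds hold against algorithms that may err with probability $1/3$.

The exponents are determined exactly, but a factor of $\log n$ remains between Theorems 1 and 2, and between the two parts of Corollary 1. In Theorem 2 this loss arises because polynomially many non-isomorphic blocks require logarithmically many vertices each. Our algorithm also relies on a random order of the vertices. We have not determined the corresponding trade-off for deterministic algorithms.
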